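# A Dimension-Free Central Limit Theorem for Sub-Gaussian Vectors, with Applications to Multi-Processor Lossy Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-processor approximate message passing, a fusion center adds $P$ quantized vectors of length $N$, and the total quantization error is modeled as Gaussian by appeal to the central limit theorem (CLT). However, $N$ is much larger than $P$, and general CLTs in Wasserstein distance are vacuous in this regime. We prove a CLT that is uniform in $N$. For independent sub-Gaussian vectors whose normalized sum has identity covariance, the squared Wasserstein distance to the Gaussian is $O(\log^4P/P)$ per coordinate. This rate is optimal up to the logarithmic factor, and no weaker growth condition on the moments of one-dimensional marginals gives any dimension-free rate. For arbitrary covariance we obtain $O(1/\sqrt P)$. We give two applications to the scalar channel model of one iteration. For a sub-Gaussian signal and arbitrary quantizers with centroid decoding, the aggregate is asymptotically Gaussian given the signal. For a Gaussian signal and one uplink transmission followed by one downlink transmission, we determine the exact trade-off between the two rates and the mean squared error as $P\to\infty$.

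## I. Introduction

### A. Motivation

Multi-processor approximate message passing (MP-AMP) [1], [2] solves a linear inverse problem whose rows are spread over $P$ nodes. In each iteration, every node quantizes a vector in $\mathbb R^N$. A fusion center adds the quantized vectors and returns an estimate. Zhu, Baron and Beirami [1] optimize the uplink rates of this procedure under two simplifications: the sum of the quantization errors is Gaussian by the CLT, and the downlink needs no analysis.

The first simplification raises a basic question in probability. Rate-distortion theory requires $N\to\infty$ with $P$ fixed, and a good vector quantizer makes the $N$ coordinates strongly dependent. *Is a sum of $P$ independent vectors close to Gaussian when their dimension is arbitrarily larger than $P$?*

The natural measure is the squared Wasserstein distance $W_2^2$, because it controls mean squared errors. For identity covariance, the trivial bound is $2N$. The general CLTs of Zhai [3], Eldan, Mikulincer and Zhai [4], and Bonis [5] give order $N^2/P$ at best, which is informative only when $P\gtrsim N$. Courtade, Fathi and Pananjady [6] obtain order $N/P$ under a Poincaré inequality, but no nonconstant discrete vector satisfies one. The CLTs of Chernozhukov, Chetverikov and Kato [7] allow $N\gg P$, but concern rectangles and related sets. Within quantization theory, Gaussian approximations are known for particular codes, including optimal dithered lattices [8] and random spherical codes [9]. They do not cover arbitrary codes, as a converse proof must.

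The second simplification hides the same question. The cost of the downlink depends on how compressible the aggregate is, and the nodes might choose their quantizers to make it highly compressible.

### B. Contribution and organization

Our first contribution (Section III) is a CLT that assumes only independence and sub-Gaussian tails. For identity covariance it gives $W_2^2=O(N\log^4P/P)$, which matches the rate for independent coordinates up to the logarithmic factor. For arbitrary covariance it gives $W_2^2=O(N/\sqrt P)$. We also show that, among growth conditions on the moments of marginals, sub-Gaussianity is exactly what a dimension-free CLT requires. To our knowledge, it was not known that $W_2^2/N$ tends to zero uniformly in $N$ for this class.

Our second contribution (Section IV) justifies the appeal to the CLT in [1], within the scalar channel model and conditionally on a sub-Gaussian signal. It applies to every quantizer with centroid decoding.

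Our third contribution (Section V) is the exact uplink–downlink rate-distortion trade-off for one round with a Gaussian signal, in the limit of many nodes. With an unconstrained downlink this is the CEO problem solved by Oohama [10]. With two constrained hops, Cuff, Su and El Gamal [11] gave bounds for a cascade, and Su and El Gamal [12] gave bounds for averaging on a star. Yang, Grover and Kar [13] gave bounds on trees that meet as the distortion vanishes. Our formula holds at all rates.

The proofs use several established ideas: projection identities of the kind used in Fisher information CLTs [14], transport along the Ornstein–Uhlenbeck flow [15], [5], the information bound for sub-Gaussian means [16], and telescoping along Markov operators [17]. The new step is Lemma 3, which turns these into an approximate Stein identity with dimension-free error.

Section II gives background, and Section VI concludes. The longer proofs are in the appendices.

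## II. Background

### A. The scalar channel model

In [1], the message of node $p$ is modeled as $x/P$ plus independent white Gaussian noise of variance $\sigma_t^2/P$. After rescaling, with $\gamma=1/\sigma_t^2$, node $p$ holds

$$f_p=\sqrt{\gamma/P}\;x+g_p,\qquad p=1,\dots,P, \tag{1}$$

where the $g_p\sim\mathcal N(0,I_N)$ are independent of each other and of $x$. The case $\gamma=0$ is the averaging of independent Gaussian sources. We take (1) as our model in Sections IV and V.

### B. Notation and standard tools

We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\mathcal L(X)$ for the law of $X$. The distance $W_2$ is the infimum of $\|X-X'\|$ over couplings. Information is in nats unless stated otherwise, and coding rates are in bits. Constants $c,C>0$ are universal, $C_\gamma$ depends only on $\gamma$, and all may change from line to line.

**Definition 1.** A random vector $X$, or its law, is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$.

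Such a vector is centered. For centered vectors, the condition is equivalent up to constants to $(\mathbb E|\langle v,X\rangle|^q)^{1/q}\le\sigma\sqrt q\,|v|$ for all $q\ge2$. By Jensen's inequality, every conditional expectation of a $\sigma$-sub-Gaussian vector is $\sigma$-sub-Gaussian.

**Lemma 1.** *Let $\nu$ be $\sigma$-sub-Gaussian on $\mathbb R^N$, and let $K=D(\mathcal L(X)\|\nu)<\infty$. Then $\|X\|^2\le4\sigma^2(N+K)$, and for every random variable $Y$,*

$$\|\mathbb E[X|Y]\|^2\le2\sigma^2\big(I(X;Y)+K\big). \tag{2}$$

*Proof.* Integrating Definition 1 over a Gaussian $v$ gives $\int e^{|z|^2/(4\sigma^2)}d\nu(z)\le2^{N/2}$. The Donsker–Varadhan inequality then yields the first claim. For a law $\mu$ with mean $m$, the same inequality gives $\langle v,m\rangle\le D(\mu\|\nu)+\sigma^2|v|^2/2$. Taking $v=m/\sigma^2$ gives $|m|^2\le2\sigma^2D(\mu\|\nu)$. Apply this to $\mathcal L(X|Y)$ and average. ∎

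We also use two standard Gaussian facts. First, if $G\sim\mathcal N(0,\Gamma)$ is independent of $X$, then

$$I(X;X+G)\le\tfrac12\,\mathbb E\langle X,\Gamma^{-1}X\rangle. \tag{3}$$

Second, let $G,G'$ be jointly Gaussian standard vectors with $\mathbb E[G'G^\top]=\rho I$, where $\rho\ge0$. Mehler's formula gives, for every square-integrable vector-valued $h$,

$$\|\mathbb E[h(G)|G']\|\le\begin{cases}\rho\,\|h(G)\|&\text{if }h\text{ is centered},\\ \rho^2\|h(G)\|&\text{if }h\text{ is orthogonal to all affine functions}.\end{cases} \tag{4}$$

## III. The Dimension-Free Central Limit Theorem

In this section $X_1,\dots,X_P$ are independent vectors in $\mathbb R^N$, not necessarily identically distributed, and

$$S=\frac1{\sqrt P}\sum_{p=1}^P(X_p-\mathbb EX_p),\qquad\Gamma=\operatorname{Cov}(S),\qquad Z\sim\mathcal N(0,\Gamma).$$

### A. Intuition

Add Gaussian noise $B_t$ of covariance $t\Gamma$ to $S$. If $S$ were Gaussian, then $S$ and $B_t/t$ would have the same conditional mean given $S+B_t$. We show that this identity almost holds.

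Split off a small piece $B_s$ of the noise. Under the conditional expectation, each summand may be replaced by its posterior mean given that summand plus $B_s$. These posterior means are small by Lemma 1. They are also independent given $B_s$, so their sum is close to a function of $B_s$ alone. Since $B_s$ is weakly correlated with $B_t$, only the linear part of that function survives, and this linear part is close to $B_t/t$.

One application of this argument gives the rate $P^{-1/2}$. Repeating it over a geometric sequence of noise levels gives the nearly optimal rate.

### B. Main results

**Theorem 1 (Identity covariance).** *If each $X_p$ is $\sigma$-sub-Gaussian and $\Gamma=I_N$, then for all $N$ and $P$,*

$$W_2^2(S,Z)\le C\sigma^4\,\frac{N\log^4(2P)}{P}.$$

Quantizer outputs can have degenerate covariance, and conditioning on a signal perturbs their laws. The next theorem allows both.

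**Theorem 2 (Arbitrary covariance).** *Let $\nu_1,\dots,\nu_P$ be $\sigma$-sub-Gaussian laws, and suppose that $\bar K=\frac1P\sum_pD(\mathcal L(X_p)\|\nu_p)$ is finite. Then for all $N$ and $P$,*

$$W_2^2(S,Z)\le C\sigma^2\Big(\frac N{\sqrt P}+\bar K\Big).$$

*In particular, $W_2^2(S,Z)\le C\sigma^2N/\sqrt P$ if each $X_p$ is $\sigma$-sub-Gaussian.*

Theorems 1 and 2 are proved in Appendices B and C, using the tools of Appendix A.

**Remark 1.** Let $G$ be an independent standard Gaussian vector. Convexity of relative entropy gives $D(S+\sqrt tG\,\|\,Z+\sqrt tG)\le W_2^2(S,Z)/(2t)$. Hence both theorems also give entropic CLTs after any fixed amount of smoothing.

### C. Sharpness

**Proposition 1.** *Let the $X_p$ be independent copies of a vector $X\in\mathbb R^N$.*

*(i) If $X$ is uniform on $\{\pm1\}^N$, then $W_2^2(S,Z)\ge cN/P$.*

*(ii) Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. For all large $N$ there is a centered $X$ with identity covariance such that*

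$$(\mathbb E\langle v,X\rangle^q)^{1/q}\le\omega(q)\sqrt q\quad\text{for all unit }v\text{ and even }q,$$

*and yet $\liminf_{N\to\infty}W_2^2(S,Z)/N\ge1$ for every fixed $P$.*

The proof is in Appendix D. Part (i) shows that the power of $P$ in Theorem 1 is optimal. Part (ii) shows that any unbounded relaxation of the sub-Gaussian moment growth destroys the theorem.

## IV. Aggregation with Arbitrary Quantizers

In model (1), let node $p$ send an arbitrary function $M_p$ of $f_p$. Let the fusion center decode it to the centroid $Q_p=\mathbb E[f_p|M_p]$, which minimizes the distortion for that encoder. Define

$$S_f=\frac1{\sqrt P}\sum_pf_p,\qquad S_Q=\frac1{\sqrt P}\sum_pQ_p.$$

The aggregate quantization error is $S_Q-S_f$.

**Corollary 1.** *Suppose that $x$ is $1$-sub-Gaussian. Let $\mathcal N_x$ be the Gaussian law with the same mean and covariance as $\mathcal L(S_f,S_Q|x)$. Then for all $N$, $P$ and all encoders,*

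$$\mathbb E_x\,W_2^2\big(\mathcal L(S_f,S_Q|x),\,\mathcal N_x\big)\le C_\gamma N/\sqrt P.$$

*Proof.* Both $f_p$ and $Q_p$ are $\sqrt{1+\gamma}$-sub-Gaussian. By the Cauchy–Schwarz inequality, the law $\nu_p$ of $(f_p,Q_p)\in\mathbb R^{2N}$ is $\sqrt{2(1+\gamma)}$-sub-Gaussian. Given $x$, these pairs are independent. Moreover, (3) gives

$$\mathbb E_xD\big(\mathcal L(f_p,Q_p|x)\,\|\,\nu_p\big)=I(x;f_p)\le\frac{\gamma N}{2P}.$$

Apply Theorem 2 conditionally on $x$ and average. ∎

**Remark 2.** The corollary covers the Bernoulli Gaussian signals of [1], and needs no dither, high-rate assumption or optimality of the quantizer. It does not assert that the error is white or independent of $x$. Such properties depend on the quantizer: an encoder may, for example, ignore half of the coordinates. We therefore do not claim the lossy state evolution of [1].

## V. Optimal Uplink–Downlink Trade-off

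### A. Problem formulation

Let $x\sim\mathcal N(0,I_N)$ in (1).

**Definition 2.** A *one-round code* with rates $(R_u,R_d)$ operates as follows.

1. Node $p$ sends a function $M_p$ of $f_p$ that takes at most $2^{NR_p}$ values, where $\frac1P\sum_pR_p\le R_u$.
2. The fusion center returns a function $V_p$ of $(M_1,\dots,M_P)$ that takes at most $2^{NR_d}$ values.
3. Node $p$ forms its estimate from $O_p=(V_p,f_p)$.

A broadcast is the special case in which all $V_p$ coincide.

Put $T=S_f/(1+\gamma)$ and $f=(f_1,\dots,f_P)$, so that $\mathbb E[x|f]=\sqrt\gamma\,T$. Define

$$\mathcal G=\frac1{NP}\sum_p\|\mathbb E[T|O_p]\|^2.$$

Averaged over nodes and coordinates, the mean squared error (MSE) for estimating $x$ is $1-\gamma\mathcal G$. The MSE for estimating $S_f$, divided by its variance, is $1-(1+\gamma)\mathcal G$. Both tasks thus amount to maximizing $\mathcal G$.

### B. The optimal trade-off

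Let

$$\psi(\alpha,\beta)=\frac{(1-4^{-\alpha})(1-4^{-\beta})}{1+\gamma(1-4^{-\alpha})},\qquad\Psi(R_u,R_d)=\sup\mathbb E\,\psi(\alpha,\beta).$$

The supremum is over finitely supported random pairs $\alpha,\beta\ge0$ with $\mathbb E\alpha\le R_u$ and $\mathbb E\beta\le R_d$. In other words, $\Psi$ is the concave envelope of $\psi$.

**Theorem 3.** *Fix $\gamma,R_u,R_d\ge0$. For all $N$ and $P$, every one-round code satisfies*

$$\mathcal G\le\Psi(R_u,R_d)+C_\gamma P^{-1/5}.$$

*For every $P$, there are one-round broadcast codes with*

$$\liminf_{N\to\infty}\mathcal G\ge\frac{\Psi(R_u,R_d)}{1+\gamma/P}.$$

*Hence, as $N\to\infty$ and then $P\to\infty$, the optimal MSE for $x$ tends to $1-\gamma\Psi(R_u,R_d)$.*

Theorem 3 is proved in Appendix E. The optimal scheme quantizes, adds and requantizes, with time-sharing across coordinates. No structured choice of codebooks does better in the limit.

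**Remark 3.** Take $\gamma=0$ and $R_u=R_d=R$. Since $\psi(\alpha,\beta)\le(1-2^{-\alpha-\beta})^2$, with equality when $\alpha=\beta$, the value $\Psi(R,R)$ is the concave envelope of $(1-4^{-R})^2$. The envelope equals this function beyond the positive root $R_*\approx0.906$ of $4^R-1=4R\ln2$. For $R\ge R_*$, the limiting optimal distortion is therefore $2\cdot4^{-R}-16^{-R}$, whereas either hop alone forces only $4^{-R}$. For $0<R<R_*$, it is best to code a fraction $R/R_*$ of the coordinates at rate $R_*$ on both hops.

## VI. Conclusion

Sums of independent sub-Gaussian vectors become Gaussian, per coordinate, at a rate that does not depend on the dimension. For identity covariance, this rate is the one-dimensional rate up to logarithmic factors. The result supplies the CLT that lossy aggregation needs, and it determines the one-round uplink–downlink trade-off for a Gaussian signal and many nodes.

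Three questions remain open. We do not know whether the logarithms in Theorem 1 can be removed, or whether the exponent $1/2$ in Theorem 2 can be improved. We also do not know whether several rounds of interaction can beat Theorem 3.

## Appendix

### A. An approximate Stein identity

Let $\xi_p=(X_p-\mathbb EX_p)/\sqrt P$, so that $S=\sum_p\xi_p$. All $\xi_p$ lie in the range of $\Gamma$. We work on that subspace, whose dimension is at most $N$, so $\Gamma$ is invertible.

Let $(B_t)$ be a Brownian motion with $\operatorname{Cov}(B_t)=t\Gamma$, independent of $\xi=(\xi_1,\dots,\xi_P)$. Put

$$S_t=S+B_t,\qquad e(t)=\big\|\mathbb E[S-B_t/t\mid S_t]\big\|.$$

**Lemma 2.** *For every $t_0>0$,*

$$W_2(S,Z)\le\sqrt{t_0\operatorname{tr}\Gamma}+\int_{t_0}^\infty\frac{e(t)}{2(1+t)^{3/2}}\,dt.$$

*Proof.* Take $Z$ independent of $S$, and let $U_t=(S+\sqrt tZ)/\sqrt{1+t}$. Then

$$\dot U_t=\frac{Z/\sqrt t-S}{2(1+t)^{3/2}}.$$

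By the chain rule, the laws of $U_t$ solve the continuity equation with velocity field $\mathbb E[\dot U_t|U_t]$. This field has $L^2$ norm $e(t)/(2(1+t)^{3/2})$. Along a solution of the continuity equation, the $W_2$ distance between two times is at most the time integral of that norm [18, Thm. 8.3.1]. Also, $U_t\to Z$ in $L^2$ as $t\to\infty$. Finally, with $\theta=\arctan\sqrt{t_0}$,

$$\|U_{t_0}-S\|^2=(2-2\cos\theta)\operatorname{tr}\Gamma\le t_0\operatorname{tr}\Gamma.\qquad∎$$

Fix $L\ge0$ and noise levels $s_1,\dots,s_L>0$. Starting from $\phi_{p,0}=\xi_p$, define

$$Y_{p,j}=\xi_p+B_{s_j},\qquad m_{p,j}=\mathbb E[\phi_{p,j-1}|Y_{p,j}],\qquad\phi_{p,j}=\mathbb E[m_{p,j}|\xi_p].$$

Each $\phi_{p,j}$ is a centered function of $\xi_p$. Let

$$a_j^2=\sum_p\|\phi_{p,j}\|^2,\qquad\mu_j^2=\sum_p\|m_{p,j}\|^2.$$

Conditional expectation is a contraction, so $a_j\le\mu_j\le a_{j-1}$.

**Lemma 3.** *If $s_j\le t$ for all $j$, then*

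$$e(t)\le\Big(1+\frac1{\sqrt t}\Big)a_L+\sum_{j=1}^L\mu_j\Big(\sqrt{\frac{s_j}t}+\frac{\sqrt P\,s_j}t\Big).$$

*Proof.* **Step 1: telescoping.** The difference $S_t-Y_{p,j}$ is independent of $(\xi_p,Y_{p,j})$. Hence $\mathbb E[\phi_{p,j-1}|S_t]=\mathbb E[m_{p,j}|S_t]$. Define

$$\Phi=\sum_p\phi_{p,L},\qquad r_j=\sum_p(m_{p,j}-\phi_{p,j}).$$

Summing over $p$ and $j$ gives

$$\mathbb E[S|S_t]=\mathbb E\Big[\Phi+\sum_jr_j\,\Big|\,S_t\Big]. \tag{5}$$

By independence, $\|\Phi\|=a_L$. Write $r_j=b_j+r_j^\circ$, where

$$b_j=\mathbb E[r_j|B_{s_j}]=\sum_p\mathbb E[m_{p,j}|B_{s_j}].$$

**Step 2: the fluctuation $r_j^\circ$.** Given $B_{s_j}$, the summands of $r_j$ are independent. Therefore

$$\|r_j^\circ\|^2\le\sum_p\|m_{p,j}-\phi_{p,j}\|^2\le\mu_j^2.$$

We also have $\mathbb E[r_j|\xi]=0$ and $\mathbb E[b_j|\xi]=\mathbb Eb_j=0$. Thus, for fixed $\xi$, the vector $r_j^\circ$ is a centered function of $B_{s_j}$. After whitening, $B_{s_j}$ and $B_t$ have correlation $\sqrt{s_j/t}$. Since $S_t$ is a function of $(\xi,B_t)$, applying (4) conditionally on $\xi$ gives

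$$\|\mathbb E[r_j^\circ|S_t]\|\le\|\mathbb E[r_j^\circ|\xi,B_t]\|\le\mu_j\sqrt{s_j/t}. \tag{6}$$

**Step 3: the mean $b_j$.** We have $\|b_j\|\le\sum_p\|m_{p,j}\|\le\sqrt P\mu_j$. Let $A_j=\mathbb E[b_jB_{s_j}^\top]$, and decompose

$$b_j=A_j\Gamma^{-1}B_{s_j}/s_j+\tilde b_j.$$

Here $\tilde b_j$ is orthogonal to all affine functions of $B_{s_j}$, and $\|\tilde b_j\|\le\|b_j\|$. By (4),

$$\|\mathbb E[\tilde b_j|S_t]\|\le\|\mathbb E[\tilde b_j|B_t]\|\le\sqrt P\,\mu_js_j/t. \tag{7}$$

For the linear part, $\mathbb E[B_{s_j}/s_j|S_t]=\mathbb E[B_t/t|S_t]$.

**Step 4: the linear coefficients.** Since $B_{s_j}=Y_{p,j}-\xi_p$,

$$\mathbb E[m_{p,j}B_{s_j}^\top]=\mathbb E[\phi_{p,j-1}Y_{p,j}^\top]-\mathbb E[m_{p,j}\xi_p^\top]=\mathbb E[(\phi_{p,j-1}-\phi_{p,j})\xi_p^\top].$$

Summing over $p$ and $j$ gives $\sum_jA_j=\Gamma-\Delta$, where $\Delta=\mathbb E[\Phi S^\top]$. The vector $\Delta\Gamma^{-1}S$ is the projection of $\Phi$ onto the linear functions of $S$. As $B_t/\sqrt t$ and $S$ have the same covariance,

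$$\|\Delta\Gamma^{-1}B_t/t\|=\|\Delta\Gamma^{-1}S\|/\sqrt t\le a_L/\sqrt t. \tag{8}$$

Equation (5) now reads

$$\mathbb E[S-B_t/t|S_t]=\mathbb E\Big[\Phi-\Delta\Gamma^{-1}B_t/t+\sum_j(r_j^\circ+\tilde b_j)\,\Big|\,S_t\Big].$$

The lemma follows from (6)–(8). ∎

### B. Proof of Theorem 1

We first show that a posterior sample retains very little information about the input of a weak Gaussian channel.

**Lemma 4.** *Let $\zeta$ be square integrable, and let $Y=\zeta+G$ with independent $G\sim\mathcal N(0,sI)$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $Y$. Then*

$$I(\zeta;\zeta')\le\|\mathbb E[\zeta|Y]\|^2/s.$$

*Proof.* Let $\pi=\mathcal L(\zeta)$. Let $\ell_z(y)=\exp(\langle z,y\rangle/s-|z|^2/(2s))$ and $\ell=\int\ell_z\,d\pi(z)$. With respect to $\pi\otimes\pi\otimes\mathcal L(G)$, the triple $(\zeta,\zeta',Y)$ has density $\ell_z(y)\ell_{z'}(y)/\ell(y)$.

Compare it with the law under which $z,z'$ are independent draws from $\pi$ and $y\sim\mathcal N(z+z',sI)$. That law has density $\ell_{z+z'}(y)=\ell_z(y)\ell_{z'}(y)e^{-\langle z,z'\rangle/s}$. By data processing,

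$$I(\zeta;\zeta')\le\mathbb E\langle\zeta,\zeta'\rangle/s-\mathbb E\log\ell(Y).$$

The last expectation equals $D(\mathcal L(Y)\|\mathcal L(G))\ge0$. Finally, $\mathbb E\langle\zeta,\zeta'\rangle=\|\mathbb E[\zeta|Y]\|^2$. ∎

*Proof of Theorem 1.* Since $\Gamma=I$, we have $\sigma\ge1$ and $\sum_p\|\xi_p\|^2=N$. Let $t_0=\sigma^2/P$. If $t_0>1$, the trivial bound $W_2^2\le2N$ suffices. Assume $t_0\le1$, and set $s_j=2^jt_0$.

Each $\xi_p$ is $\sqrt{t_0}$-sub-Gaussian. By Jensen's inequality, so is each $\phi_{p,j}$. Inequalities (2) and (3) give

$$\|\mathbb E[\xi_p|Y_{p,j}]\|^2\le t_0\|\xi_p\|^2/s_j.$$

Let $\xi_p'$ be a conditionally independent copy of $\xi_p$ given $Y_{p,j}$. By Lemma 4,

$$I(\xi_p;\xi_p')\le t_0\|\xi_p\|^2/s_j^2.$$

Viewing $\phi_{p,j-1}$ as a function, we have $\phi_{p,j}=\mathbb E[\phi_{p,j-1}(\xi_p')|\xi_p]$. A second use of (2), with data processing, yields

$$\|\phi_{p,j}\|^2\le2t_0\,I(\xi_p;\xi_p')\le2\cdot4^{-j}\|\xi_p\|^2.$$

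Thus $a_j\le\sqrt{2N}\,2^{-j}$ for all $j\ge0$, and $\mu_j\le a_{j-1}\le2\sqrt{2N}\,2^{-j}$.

For $t\ge t_0$, apply Lemma 3 with $L=\lfloor\log_2(t/t_0)\rfloor$. Since $2^{-L}\le2t_0/t$,

$$e(t)\le C\sqrt N\left[\frac{t_0}t+\frac{t_0}{t^{3/2}}+\sqrt{\frac{t_0}t}+\frac{\sqrt P\,t_0}t\log\frac t{t_0}\right].$$

Integrate against $(1+t)^{-3/2}$ over $[t_0,\infty)$. The first three terms in the bracket contribute at most $C\sqrt{t_0}$. The last contributes at most $C\sqrt P\,t_0(1+\log(1/t_0))^2$. Since $1/t_0\le P$ and $\sigma\ge1$, Lemma 2 gives

$$W_2(S,Z)\le C\sigma^2\sqrt{N/P}\,\log^2(2P).\qquad∎$$

### C. Proof of Theorem 2

For $t\ge1/P$, apply Lemma 3 with $L=1$ and $s_1=\sqrt{t/P}\le t$. As $a_1\le\mu_1$, we obtain

$$e(t)\le2\mu_1(1+t^{-1/2}).$$

By (3),

$$\sum_pI(\xi_p;Y_{p,1})\le\frac1{2s_1}\sum_p\mathbb E\langle\xi_p,\Gamma^{-1}\xi_p\rangle\le\frac N{2s_1}.$$

Centering can only reduce an $L^2$ norm, so (2) gives

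$$\mu_1^2\le\frac1P\sum_p\|\mathbb E[X_p|Y_{p,1}]\|^2\le\sigma^2\Big(\frac N{Ps_1}+2\bar K\Big).$$

Therefore

$$e(t)\le2\sigma\Big(\sqrt N(Pt)^{-1/4}+\sqrt{2\bar K}\Big)(1+t^{-1/2}).$$

Every power of $t$ in this bound is integrable against $(1+t)^{-3/2}$ on $(0,\infty)$. Lemma 1 also gives $\operatorname{tr}\Gamma\le4\sigma^2(N+\bar K)$. Lemma 2 with $t_0=1/P$ now yields

$$W_2(S,Z)\le C\sigma\big(\sqrt NP^{-1/4}+\sqrt{\bar K}\big).\qquad∎$$

### D. Proof of Proposition 1

(i) Each coordinate of $S$ lies in a fixed translate of $(2/\sqrt P)\mathbb Z$. A standard Gaussian has mean squared distance at least $c/P$ from that set.

(ii) Let $\ell=\min\{\sqrt N,\omega(\sqrt N)^2\}$ and $d=\lceil N/\ell\rceil$. Then $d\ge\sqrt N$ and $d=o(N)$. By the Gilbert–Varshamov bound [19], there is a binary $k\times N$ matrix, with $k=o(N)$, in which any $d$ columns are linearly independent over $\mathbb F_2$. Draw a uniform element of its row space and map the bits to signs.

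The resulting vector $X$ has $d$-wise independent uniform coordinates. In particular, it is centered with identity covariance. Let $v$ be a unit vector and let $q$ be even. If $q\le d$, the $q$th moment of $\langle v,X\rangle$ is the same as for independent signs, so its $q$th root is at most $\sqrt q$. If $q>d$, then

$$|\langle v,X\rangle|\le\sqrt N\le\sqrt{\ell q}\le\omega(q)\sqrt q.$$

The sum $S$ takes at most $2^{kP}$ values. The Gaussian distortion-rate bound gives $W_2^2(S,Z)\ge N4^{-kP/N}=N(1-o(1))$. ∎

### E. Proof of Theorem 3

In this appendix, information is measured in bits.

**Converse.** We construct a Gaussian vector that has almost the same conditional mean as $T$ at every node, and then apply the Gaussian distortion-rate bound to it.

**Step 1: splitting the noise.** Let $\epsilon=P^{-1/5}/2$. Write $g_p=\sqrt\epsilon\,g_p'+\sqrt{1-\epsilon}\,h_p$, with independent standard Gaussian vectors $g_p'$ and $h_p$. Define

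$$y_p=\sqrt{\gamma/P}\,x+\sqrt\epsilon\,g_p',\qquad\hat h_p=\mathbb E[h_p|M_p,y_p],\qquad J_p=\mathbb E[\hat h_p\hat h_p^\top|y_p].$$

Then $f_p=y_p+\sqrt{1-\epsilon}\,h_p$ and $0\preceq J_p\preceq I$. Let $J=\frac1P\sum_p\mathbb EJ_p$.

The error $h_p-\hat h_p$ has covariance $I-\mathbb EJ_p$. The Gaussian maximum entropy property gives

$$NR_p\ge I(h_p;M_p|y_p)\ge-\tfrac12\log_2\det(I-\mathbb EJ_p).$$

Average over $p$ and use concavity of $\log\det$. The eigenvalues of $J$ can then be written as $1-4^{-\alpha_i}$, with

$$\alpha_i\ge0,\qquad\frac1N\sum_i\alpha_i\le R_u. \tag{9}$$

**Step 2: applying the CLT.** Let $H=P^{-1/2}\sum_p\hat h_p$. Given $(x,y_1,\dots,y_P)$, the $\hat h_p$ are independent and $1$-sub-Gaussian. By Theorem 2, the conditional law of $H$ is within squared distance $CN/\sqrt P$ of $\mathcal N(0,\hat J)$, where $\hat J=\frac1P\sum_pJ_p$.

The $J_p$ are independent given $x$, and their Frobenius norms satisfy $|J_p|_F^2\le N$. The squared correlation between $y_p$ and $x$ is at most $\gamma/(P\epsilon)$. The variance decomposition given $x$, together with (4), yields

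$$\mathbb E|\hat J-J|_F^2\le\frac NP+\frac{N\gamma}{P\epsilon}.$$

The Powers–Størmer inequality [20] states that $|A^{1/2}-B^{1/2}|_F^2\le\operatorname{tr}|A-B|$ for positive semidefinite $A$ and $B$. Hence

$$W_2^2\big(\mathcal N(0,\hat J),\mathcal N(0,J)\big)\le\sqrt N\,|\hat J-J|_F.$$

Couple conditionally on $(x,y_1,\dots,y_P)$. On an enlarged probability space, we obtain $H^*\sim\mathcal N(0,J)$, independent of $x$, such that

$$\|H-H^*\|\le C_\gamma\sqrt NP^{-1/5}. \tag{10}$$

**Step 3: a Gaussian surrogate for $T$.** Let $H^\circ=P^{-1/2}\sum_ph_p$ and $F=(I+\gamma J)^{-1}\preceq I$. Define

$$\Theta^\circ=F\Big(\sqrt\gamma Jx+\frac{H^\circ}{\sqrt{1-\epsilon}}\Big),\qquad\Theta=F\Big(\sqrt\gamma Jx+\frac H{\sqrt{1-\epsilon}}\Big),\qquad\Theta^*=F(\sqrt\gamma Jx+H^*).$$

Then $\Theta^*\sim\mathcal N(0,JF)$. By (10) and $\|H\|\le\sqrt N$,

$$\|\Theta-\Theta^*\|\le\|H-H^*\|+\epsilon\|H\|\le C_\gamma\sqrt NP^{-1/5}.$$

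The cross-covariances of $T$, $x$ and $H^\circ$ with each $f_p$ are $P^{-1/2}I$ multiplied by $1$, $\sqrt\gamma$ and $\sqrt{1-\epsilon}$, respectively. These vectors are jointly Gaussian, so

$$\mathbb E[\Theta^\circ|f]=F(\gamma J+I)T=T.$$

It follows that $\mathbb E[T|O_p]=\mathbb E[\Theta^\circ|O_p]$.

For $q\ne p$, the vector $h_q$ is independent of $(f_r)_{r\ne q}$ given $(M_q,y_q)$. Thus $\mathbb E[h_q-\hat h_q|O_p]=0$. Only the term $q=p$ contributes to $\mathbb E[\Theta^\circ-\Theta|O_p]$, and its norm is at most $\sqrt{2N/P}$. We conclude that

$$\|\mathbb E[T|O_p]\|\le\|\mathbb E[\Theta^*|O_p]\|+C_\gamma\sqrt NP^{-1/5}. \tag{11}$$

**Step 4: the downlink.** Let $\delta=P^{-1/2}$ and $\tilde\Theta=\Theta^*+\sqrt\delta\,G$, where $G$ is an independent standard Gaussian vector. The $f_p$ are independent given $x$, so

$$\sum_pI(\tilde\Theta;f_p|x)\le I(\tilde\Theta;f|x)\le I(\tilde\Theta;\Theta^*)\le CN/\delta.$$

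Also $I(x;f_p)\le C\gamma N/P$, and $I(\tilde\Theta;O_p)\le NR_d+I(x;f_p)+I(\tilde\Theta;f_p|x)$.

In an eigenbasis of $J$, the coordinates $\tilde\Theta_i$ are independent. Setting $\beta_{p,i}=I(\tilde\Theta_i;O_p)$, we therefore obtain

$$\frac1{NP}\sum_{p,i}\beta_{p,i}\le R_d+C_\gamma P^{-1/2}. \tag{12}$$

The variance of $\tilde\Theta_i$ is $\delta+(1-4^{-\alpha_i})/(1+\gamma(1-4^{-\alpha_i}))$. By the scalar Gaussian distortion-rate bound,

$$\|\mathbb E[\Theta^*|O_p]\|^2=\|\mathbb E[\tilde\Theta|O_p]\|^2\le\sum_i\psi(\alpha_i,\beta_{p,i})+N\delta.$$

Scale the $\beta_{p,i}$ down, if necessary, so that their average is at most $R_d$. The function $\psi$ is $(2\ln2)$-Lipschitz in $\beta$. Hence (9), (12) and the definition of $\Psi$ give

$$\frac1{NP}\sum_p\|\mathbb E[\Theta^*|O_p]\|^2\le\Psi(R_u,R_d)+C_\gamma P^{-1/2}.$$

Together with (11) and $\Psi\le1$, this proves the converse.

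**Achievability.** A random spherical code of rate $r$ consists of $\lfloor2^{Nr}\rfloor$ independent uniform unit vectors. It maps $z$ to the codeword $c(z)$ that maximizes the inner product with $z$. By rotational symmetry, $\mathbb Ec(z)=\kappa_N(r)\,z/|z|$, and it is classical that $\kappa_N(r)^2\to1-4^{-r}$ [21].

Fix $\alpha,\beta>0$, and let $\lambda=1-4^{-\alpha}$ and $\tau^2=1+\gamma/P$. The nodes use independent codes $c_p$ of rate $\alpha$, and the fusion center forms

$$A=\sqrt{N/P}\,\sum_pc_p(f_p).$$

As $N\to\infty$ with $P$ fixed, the law of large numbers gives

$$\frac{\mathbb E\langle A,T\rangle}N\to\frac{\sqrt\lambda}\tau,\qquad\frac{\|A\|^2}N\to1+\frac{(P-1)\gamma\lambda}{P\tau^2}\le1+\gamma\lambda.$$

The fusion center broadcasts $c_0(A)$, using an independent code of rate $\beta$. It also broadcasts the integer nearest to $|A|\le\sqrt{NP}$, which takes $O(\log N)$ bits. Every node then knows $\hat A=|A|\,c_0(A)$ up to an error of norm at most one. This vector satisfies

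$$\mathbb E\langle\hat A,T\rangle=\kappa_N(\beta)\,\mathbb E\langle A,T\rangle,\qquad\|\hat A\|=\|A\|.$$

Estimate $T$ by the best scalar multiple of $\hat A$. Averaged over the codebooks, this gives

$$\mathcal G\ge\frac{(\mathbb E\langle\hat A,T\rangle)^2}{N\|\hat A\|^2}-o(1)\ge\frac{\psi(\alpha,\beta)}{\tau^2}-o(1).$$

Some realization of the codebooks does at least as well. An arbitrarily small reduction of $\beta$ absorbs the $O(\log N)$ extra bits. Finally, apply the scheme to separate blocks of coordinates with different pairs $(\alpha,\beta)$, sending nothing on blocks where $\alpha\beta=0$. This replaces $\psi$ by $\Psi$. ∎
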